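# How far the sparsity condition can be relaxed for the perfect simulation of infinite neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Backward Forward algorithm of Phi, Muzy and Reynaud-Bouret simulates one neuron of an infinite network whose intensities have a Kalikow decomposition with bound $M$. It is known to end when $M\,\mathbb E\,l(V)<1$ uniformly over neurons, where $l(V)$ is the total length of the random neighborhood. We show that, up to a universal constant, the right quantity is $\kappa=\sup\mathbb E\big[Ml(V)/(1+2\sqrt{\nu\, l(V)})\big]$, where $\nu$ is the spontaneous rate. If $\kappa\le1$, then whatever the local rules, the network has a unique law, and any neuron with a positive spontaneous rate can be perfectly simulated in almost surely finite time. This covers networks that have no sparse decomposition. Conversely, for every spontaneous rate and every law of $l(V)$ with $\kappa\ge6$, we build an excitatory tree network with two stationary laws. For $\nu=0$ the condition $\kappa>1$ is enough. For $\nu>0$ and sufficiently long neighborhoods of a single length, so is $\kappa>\sqrt{\pi/2}$.

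## 1. Introduction

The spike trains of a population of neurons are commonly described by a multivariate point process, in which the firing rate of each neuron depends on the past of the others. Real populations are so large that it is natural to take the network infinite and to ask only for the spikes of one neuron.

Kalikow decompositions [3] make this possible. They write the intensity of neuron $j$ as an average, with weights $\lambda_j(v)$, of rules that each read a bounded neighborhood $v$ in the past. After the theoretical constructions of [4, 5], Phi, Muzy and Reynaud-Bouret [1] obtained a practical algorithm in continuous time. For rules bounded by $M$, they proved that it ends under the sparsity condition

$$\zeta:=\sup_j\sum_v\lambda_j(v)\,M\,l(v)<1,\tag{1.1}$$

where $l(v)$ is the total length of $v$. The later work [2] decomposes many more models and lets the bound depend on the neuron, but termination still comes from a first moment condition. Such conditions ignore the fact that spontaneous spikes blur what a rule can read.

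Our aim is to find how far (1.1) can be relaxed, by any algorithm. Let $\nu_j$ be the spontaneous rate of neuron $j$, and put

$$\kappa:=\sup_j\sum_v\lambda_j(v)\,\frac{M\,l(v)}{1+2\sqrt{\nu_j\,l(v)}}\le\zeta .\tag{1.2}$$

We prove the following.

- If $\kappa\le1$, the network has a unique law, and every neuron $i$ with $\nu_i>0$ can be perfectly simulated (Propositions 2 and 3). The rules need not be monotone or smooth. This cannot be deduced from (1.1) by changing the decomposition (Proposition 1).
- For every spontaneous rate and every law of the length with $\kappa\ge6$, some network has two stationary laws (Proposition 5). So a criterion based on these data can gain at most a factor 6 over ours.
- Suppose all neurons share one positive spontaneous rate, one probability of the empty neighborhood and one neighborhood length. Then the expected number of neighborhoods drawn can be bounded independently of the network if $\kappa\le1/2$, and cannot if $\kappa\ge6$ (Propositions 4 and 5). Other computations are not counted here.

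Several ideas come from elsewhere. The uniqueness proof adapts to continuous time and random neighborhoods the argument of Evans and Schulman [6] for noisy circuits, in the percolation form of Polyanskiy and Wu [7, Theorem 5]. Contraction of information was recently applied to particle systems with a stationary product measure [8]. A related square-root gain is known for a single chain with infinite memory [9]. Mixtures of majority rules are the classical source of non-uniqueness [10], Hulse [11] proved the sharpness of a Dobrushin-type constant for such chains, and $\sqrt{\pi/2}$ is the constant of noisy majority formulas [12]. To our knowledge, the criterion (1.2) and its converse for every law of the length are new.

Section 2 fixes the setting. Section 3 thins the backward steps and deduces uniqueness, and Section 4 gives the simulation algorithms. The lower bound is in Section 5, followed by an illustration and a conclusion. Proofs are in the appendices.

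## 2. Kalikow decomposition

The set $\mathbf I$ of neurons is countable. A *region* is a Borel subset of $\mathbf I\times\mathbb R$. It is *bounded* if it involves finitely many neurons and a bounded set of times. Its length $l(W)$ is its measure for the product of counting and Lebesgue measures. We write $W_{<t}$ for the part of $W$ before time $t$. All point processes $N$ have finitely many points in bounded regions and no two points at the same time. The restriction of $N$ to $W$ is $N_W$, and its law under $P$ is $P_W$.

A *neighborhood* is a bounded region at negative times, either empty or of positive length. Each neuron $j$ has a probability $\lambda_j$ on a countable family of neighborhoods. For each $v$ it also has a *rule* $\phi_j^v$, a measurable function of $N_v$ with values in $[0,M]$. Their shifts to time $t$ are $v_t$ and $\phi_j^v(t)$. The intensity is

$$\phi_j(t)=\nu_j+\sum_{v\ne\emptyset}\lambda_j(v)\phi_j^v(t),\qquad \nu_j=\lambda_j(\emptyset)\phi_j^\emptyset .\tag{2.1}$$

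A law *follows the network on* a region $R$ if $N_R$ has intensity $\phi_j(t)\mathbf 1_R(j,t)$ for the internal history of $N$. A *solution* is a law that follows the network on all of $\mathbf I\times\mathbb R$.

A *profile* consists of the bound $M$, finitely or countably many pairs $(\lambda_n,l_n)$ of positive numbers with $\lambda_\emptyset:=1-\sum_n\lambda_n\ge0$, and a rate $\nu\in[0,M\lambda_\emptyset]$. A network has this profile if every neuron has spontaneous rate $\nu$ and picks a neighborhood of length $l_n$ with probability $\lambda_n$. With $a_n=M\lambda_n$, we then have

$$\zeta=\sum_na_nl_n,\qquad\kappa=\sum_n\frac{a_nl_n}{1+2\sqrt{\nu l_n}}.$$

Our examples are *tree networks*. Fix a profile, an integer $K$ and functions $g_n:\mathbb N\to[0,1]$. The neurons form a rooted tree in which each vertex has, for each $n$, a group of $K$ children. Its $n$-th neighborhood is this group during $[-l_n/K,0)$, and has weight $\lambda_n$. The corresponding rule is $Mg_n(k)$, where $k$ is the number of spikes in the neighborhood.

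**Proposition 1.** *For any profile, consider a tree network with $g_n(k)=k\bmod2$. Take any Kalikow decomposition $(\lambda'_j)$ of its intensities that is valid for all configurations, with possibly neuron-dependent bounds $M_j$. Then*
$$\sup_i\sum_v\lambda_i'(v)\int_vM_j\,dl(j,t)\ \ge\ \zeta .$$

The proof is in Appendix A. For instance, take $0<\nu<M$, $l_n=n$ and $\lambda_n=c/n^2$ with $c$ small. Then $\kappa\le1$, while the first moment is infinite for every decomposition.

## 3. Thinned backward steps

The backward part of [1] explores the neighborhood of every point it meets. The following exploration ignores most of the long neighborhoods.

> **Algorithm 1. Thinned backward steps from a bounded region $W$**
>
> 1. Set $\mathcal C\leftarrow W$, and repeat Steps 2–4 while $W\neq\emptyset$.
> 2. Simulate a fresh Poisson process of rate $M$ on $W$. Give each point $(j,T)$ an independent neighborhood $V\sim\lambda_j$.
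> 3. Erase the points with $V=\emptyset$. Keep each other point independently with probability $1/(1+2\sqrt{\nu_jl(V)})$.
> 4. If no point is kept, set $W\leftarrow\emptyset$. Otherwise take the latest kept point, and set $W\leftarrow W_{<T}\cup V_T$ and $\mathcal C\leftarrow\mathcal C\cup W$.

We write $\mathcal C(W)$ for the output.

**Proposition 2.** *Assume $\kappa\le1$.*

*(i) Algorithm 1 ends almost surely.*

*(ii) Let $R$ and $B$ be regions. Let $P^+$ and $P^-$ be laws that have the same deterministic configuration on $B$, have intensities at most $M$ outside $B$, and follow the network on $R\setminus B$. Then for every bounded $W$,*
$$d_{TV}(P^+_W,P^-_W)^2\le\mathbb P(\mathcal C(W)\not\subset R).\tag{3.1}$$

*(iii) The network has exactly one solution, and it is stationary.*

The proof is in Appendix B. It does not use a coupling, since the ignored points do influence the spikes in $W$. Instead we choose one of the two laws at random and track how much $N_W$ reveals about this choice.

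## 4. Perfect simulation algorithms

Fix a neuron $i$ with $\nu_i>0$, and let $B=\{i\}\times[t_0,t_1]$. Choose finite sets $J_n\uparrow\mathbf I$ containing $i$, and put $R_n=J_n\times[t_0-n,\infty)$. For a finite set $\omega\subset B$, let $P^{n,\omega}$ be the law of the process that equals $\omega$ on $B$, follows the network on $R_n\setminus B$, and has no other points. It is simulated forward in time by thinning, with one random neighborhood per candidate point, as in [1].

Let $\Pi$ be a Poisson process of rate $2M$ on $B$, with $k$ points, and set $\eta=(\nu_i/2M)^k$. Given independent neighborhoods $V^s\sim\lambda_i$ for $s\in\Pi$, let $U$ be the union of the $V^s$ shifted to their times $s$. For $\omega\subset\Pi$, define the following function of $N_U$:

$$F_\omega=\prod_{s\in\omega}\frac{\phi_i^{V^s}(s)}{2M}\prod_{s\in\Pi\setminus\omega}\Big(1-\frac{\phi_i^{V^s}(s)}{2M}\Big).$$

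A *$p$-coin* is a Bernoulli variable of mean $p$. For $r\ge0$, put $\varepsilon_r=2^{-r}\eta/16$. Given $\Pi$ and $\omega$, let $\alpha_r$ be the mean of the following coin.

- *Backward.* Draw $\lceil\varepsilon_r^{-2}\rceil$ independent copies of $\mathcal C(U)$, redrawing $U$ each time. Let $R_n$ be the first region that contains them all.
- *Forward.* Simulate $P^{n,\omega}$ up to $t_1$, draw fresh neighborhoods $V^s$, and return 1 with probability $F_\omega$.

Set $b_0=\alpha_0-4\varepsilon_0$, and $b_r=\alpha_r-\alpha_{r-1}+4\varepsilon_r$ for $r\ge1$.

> **Algorithm 2. Perfect simulation of neuron $i$ on $[t_0,t_1]$**
>
> 1. Draw $\Pi$.
> 2. Draw a uniform subset $\omega\subset\Pi$, and draw $r\ge0$ with probability $2^{-r-1}$.
> 3. Toss a $2^{r-1}b_r$-coin, built from the coins above as in Appendix C.
> 4. Return $\omega$ if it shows 1. Otherwise go back to Step 2.

**Proposition 3.** *If $\kappa\le1$ and $\nu_i>0$, Algorithm 2 ends almost surely. Its output has exactly the stationary law of neuron $i$ on $[t_0,t_1]$.*

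The truncation error is removed by a randomized telescoping sum, as in [15], combined with a Bernoulli factory [13]. The algorithm needs only $M$, the $\nu_j$, draws from the $\lambda_j$ and evaluations of the rules. We claim no bound on its expected running time.

We can, however, bound how much of the network has to be consulted. A *request* to neuron $j$ draws a neighborhood from $\lambda_j$, conditioned to be non-empty, and reveals it together with its rule. In the *request model*, the algorithm knows the profile and learns the rules only through requests. Computations with revealed rules, including exact integration, are free.

**Proposition 4.** *Consider a profile with a single length $A$, with $\nu>0$ and $\kappa\le1/2$. In the request model, any neuron of any network with this profile can be perfectly simulated on $[t_0,t_1]$. The expected number of requests is bounded in terms of $M/\nu$ and $M(t_1-t_0)$ only.*

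In particular, the bound does not depend on $A$ or $\zeta$. It grows exponentially with $t_1-t_0$. The proof, in Appendix D, uses a signed expansion in the spirit of the dual processes of [16].

## 5. Lower bound

Call a profile *bistable* if some tree network with this profile and nondecreasing $g_n$ has two stationary solutions with different firing rates at the root. By Proposition 2, this requires $\kappa>1$.

**Proposition 5.**

*(i) Every profile with $6\le\kappa\le\infty$ is bistable.*

*(ii) Every profile with $\nu=0$ and $\kappa>1$ is bistable. For each $\varepsilon>0$, there is also a bistable profile with $\nu>0$ and $\kappa\le\zeta<1+\varepsilon$.*

*(iii) Fix $0<\nu<M$ and $\kappa_0>\sqrt{\pi/2}$. For all large $A$, the profile with single length $A$ and $\kappa=\kappa_0$ is bistable.*

*(iv) Fix a bistable profile and $t_0<t_1$, and consider the networks with this profile that have a unique solution. No algorithm in the request model perfectly simulates a given neuron on $[t_0,t_1]$, in all these networks, with a uniformly bounded expected number of requests.*

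By (ii), the constant 1 is optimal both in (1.1) and in the condition $\kappa\le1$. By (iii), the coefficient 2 in (1.2) cannot be replaced by any number above $\sqrt{2\pi}\approx2.51$.

The proof is in Appendix E. When $K$ is large, the number of spikes in a neighborhood is nearly Poisson. Writing $X_u$ for a Poisson variable of mean $u$, firing rates then pass from one level of the tree to the next approximately through

$$\Phi(p)=\nu+\sum_na_n\,\mathbb E\,g_n(X_{pl_n}).\tag{5.1}$$

A fixed point with $\Phi'>1$ separates two phases. The difficulty in (i) is to find one when the lengths are spread over many scales.

## 6. Illustration

Take a single length $A$, as in the simulations of [1]. With $a=M(1-\lambda_\emptyset)$, the intensities lie in $[\nu,\nu+a]$. Condition (1.1) reads $aA<1$, whereas $\kappa\le1$ reads

$$\big(\sqrt{\nu+a}-\sqrt\nu\big)^2A\le1 .$$

Let $\nu=10$ Hz, $M=20$ Hz and $A=10$ s, which is the total length of 1000 spike trains observed for 10 ms. Condition (1.1) allows $a<0.1$ Hz. Proposition 3 allows $a\le2.1$ Hz.

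The profile with $a=2.8$ Hz is already bistable. Since 114 is the median of $X_{114}$, there is $\theta\in[0,1]$ such that $g=\mathbf 1_{\{\cdot>114\}}+\theta\mathbf 1_{\{114\}}$ satisfies $\mathbb Eg(X_{114})=1/2$. Then $\Phi(11.4)=11.4$ and $\Phi'(11.4)=28\,\mathbb P(X_{114}=114)>1.04$. Lemma 1 below therefore applies, with $K$ large.

## 7. Conclusion

Given the spontaneous rate and the law of the neighborhood length, uniqueness for all rules holds when $\kappa\le1$ and fails when $\kappa\ge6$. The first moment $\zeta$ can miss this threshold by an arbitrarily large factor. Two questions remain. One is the exact threshold when $\nu>0$. The other is whether the expected running time, and not only the number of requests, can be made finite when $\kappa$ is small and $\zeta$ is large.

## Appendix A. Proof of Proposition 1

Add to the empty configuration one point $x$ in the $n$-th neighborhood of $i$. This raises the intensity of $i$ by $a_n$. In the new decomposition only the neighborhoods containing $x$ react, so $M_i\,\lambda_i'(\{v:x\in v\})\ge a_n$. Integrating over $x$ and summing over $n$ gives $M_i\sum_v\lambda'_i(v)l(v)\ge\zeta$.

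We also get $m:=\inf_jM_j\ge a_1>0$. The sum in the statement is at least $\zeta m/M_i$, and the supremum of this over $i$ is $\zeta$. ∎

## Appendix B. Proof of Proposition 2

Sums over $v$ exclude $\emptyset$. In Algorithm 1, kept points with neighborhood $v$ appear on neuron $j$ at rate

$$\gamma_j(v)=\frac{M\lambda_j(v)}{1+2\sqrt{\nu_jl(v)}},\qquad\text{and}\qquad\sum_v\gamma_j(v)l(v)\le1 .$$

Let $W'$ be the region obtained from $W$ in one round. Put $\bar\gamma(t)=\sum_{j:(j,t)\in W}\sum_v\gamma_j(v)$. The probability that no point is kept after $t$ is $\sigma(t)=\exp(-\int_t^\infty\bar\gamma)$. The latest kept point $(j,t,v)$ has density $\sigma(t)\gamma_j(v)$.

**(i)** In one round, the expected length removed is $\int_W\sigma\,dl$. The expected length added is at most $\int_W\sigma\sum_v\gamma_j(v)l(v)\,dl$, which is no larger. The successive lengths thus form a nonnegative supermartingale, and are almost surely bounded. Since $\mathbb P(W'=\emptyset)\ge e^{-Ml(W)}$, the conditional Borel–Cantelli lemma shows that the algorithm ends.

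**(ii)** Let $\Theta=\pm1$ be a fair sign and, given $\Theta$, let $N$ have law $P^\Theta$. Define

$$I(W)=\mathbb E\big[\mathbb E(\Theta\mid N_W)^2\big]\in[0,1].$$

Then $I(\emptyset)=0$, $I$ is nondecreasing, and
$$d_{TV}(P_W^+,P_W^-)=\mathbb E|\mathbb E(\Theta\mid N_W)|\le\sqrt{I(W)}.$$
An added region of length $\delta$ contains a random point with probability at most $M\delta$, so it increases $I$ by at most $4M\delta$. This continuity gives the measurability needed below.

*Step 1: a derivative.* Fix a bounded $W\subset R$. Let $(\mathcal G_t)$ be the internal history of $N_{W\setminus B}$, so that $\mathcal G_{t-}$ is generated by $N_{W_{<t}}$. On $W\setminus B$, the intensity for this history is $\hat\phi_j(t)=\mathbb E(\phi_j(t)\mid\mathcal G_{t-})$. For the full history enlarged by $\Theta$, it is $\phi_j(t)$.

Every bounded martingale of the internal history of a point process with finitely many components is a stochastic integral against the compensated process [17, Chapter III]. Hence

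$$Z_t:=\mathbb E(\Theta\mid\mathcal G_t)=\sum_j\int_{-\infty}^th_j(s)\big(dN^j_s-\hat\phi_j(s)ds\big),$$

where $h$ is predictable and vanishes outside $W\setminus B$. As $|Z|\le1$, we may take $|h|\le2$.

Let $y(t)=I(W_{<t})=\mathbb EZ_t^2$ and $c_j(t)=\operatorname{Cov}(\Theta,\phi_j(t)\mid\mathcal G_{t-})$. The isometry gives $y(t)=\sum_j\int_{-\infty}^t\mathbb E[h_j^2\hat\phi_j]$. The identity $y(t)=\mathbb E[\Theta Z_t]$ gives $y(t)=\sum_j\int_{-\infty}^t\mathbb E[h_jc_j]$. So $y$ is absolutely continuous, and almost everywhere

$$y'(t)=\sum_{j:(j,t)\in W\setminus B}\mathbb E\big[2h_jc_j-h_j^2\hat\phi_j\big].\tag{B.1}$$

*Step 2: the covariance.* Fix $(j,t)$, and put

$$m_v=\mathbb E(\phi_j^v(t)\mid\mathcal G_{t-}),\qquad d_v=\operatorname{Var}\big(\mathbb E(\Theta\mid N_{W_{<t}\cup v_t})\,\big|\,\mathcal G_{t-}\big).$$

Note that $\mathbb Ed_v=I(W_{<t}\cup v_t)-y(t)$. The rule $\phi_j^v(t)$ is a function of $N_{v_t}$, and its conditional variance is at most $m_v(M-m_v)$. Two applications of the Cauchy–Schwarz inequality give

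$$c_j^2\le\Big(\sum_v\lambda_j(v)\sqrt{m_v(M-m_v)d_v}\Big)^2\le\Big(\sum_v\gamma_j(v)d_v\Big)\sum_v\lambda_j(v)(1+2z_v)\,m_v\Big(1-\frac{m_v}M\Big),$$

where $z_v=\sqrt{\nu_jl(v)}$. Maximizing a quadratic in $m$, we have

$$(1+2z)\,m\Big(1-\frac mM\Big)=m+2zm-\frac{(1+2z)m^2}{M}\le m+\frac{Mz^2}{1+2z}.$$

The last sum is therefore at most
$$\sum_v\lambda_j(v)m_v+\nu_j\sum_v\gamma_j(v)l(v)\le\hat\phi_j .$$
Thus $c_j^2\le\hat\phi_j\sum_v\gamma_j(v)d_v$, which implies $2h_jc_j-h_j^2\hat\phi_j\le\sum_v\gamma_j(v)d_v$.

*Step 3: integration.* Insert this bound in (B.1), and add the corresponding nonnegative terms for $(j,t)\in W\cap B$. We obtain

$$y'(t)+\bar\gamma(t)y(t)\le\sum_{j:(j,t)\in W}\sum_v\gamma_j(v)\,I(W_{<t}\cup v_t).$$

Multiplying by $\sigma(t)$ and integrating over $\mathbb R$ gives $I(W)\le\mathbb E\,I(W')$.

So $I$ is a bounded submartingale along Algorithm 1, stopped when the current region is empty or not contained in $R$. This time is finite by (i). Hence $I(W)\le\mathbb P(\mathcal C(W)\not\subset R)$, which proves (3.1). For $W\not\subset R$, (3.1) is trivial.

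**(iii)** Uniqueness follows from (3.1) with $R=\mathbf I\times\mathbb R$ and $B=\emptyset$.

For existence, take $R_n$ as in Section 4. Let $P^n$ be the law, built by forward thinning, that follows the network on $R_n$ and has no other points. For $n'\ge n$ and bounded $W$,
$$d_{TV}(P^n_W,P_W^{n'})^2\le\mathbb P(\mathcal C(W)\not\subset R_n),$$
and the right side tends to 0 by (i). The limits in total variation are consistent in $W$, so they define a law $P$.

Let $F$ be a bounded function of the points in a bounded region up to time $s$. For large $n$, the identity
$$\mathbb E[F\,N^j((s,t])]=\mathbb E\Big[F\int_s^t\phi_j\Big]$$
holds under $P^n$. It passes to the limit, because the counts are dominated by Poisson variables and (2.1) is a uniformly convergent sum of local functions. By a monotone class argument, $P$ is a solution. Its time shifts are solutions too, so it is stationary. ∎

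The same argument shows that $P^{n,\omega}$ converges in total variation on bounded regions. Its limit $P^\omega$ equals $\omega$ on $B$ and follows the network elsewhere.

## Appendix C. Proof of Proposition 3

Condition on $\Pi$. Let $q_n(\omega)$ and $q(\omega)$ be the means of $F_\omega$ under $P^{n,\omega}$ and $P^\omega$, averaged over the $V^s$. This averaging replaces each $\phi_i^{V^s}(s)$ by $\phi_i(s)\in[\nu_i,M]$. Both numbers are therefore at least $\eta$.

*The target law.* Build $P^n$ by thinning, using the points of $\Pi$ with uniform marks as candidates on $B$. Build $P^{n,\omega}$ from the same randomness outside $B$. By induction along $\Pi$, the first process accepts exactly $\omega$ if and only if the marks select $\omega$ when compared with the intensities of the second process. The second process is independent of these marks, so this event has probability $q_n(\omega)$.

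Let $D$ be the least $n$ with $\mathcal C(U)\subset R_n$. By (3.1) and Jensen's inequality,

$$|q_n(\omega)-q(\omega)|\le\sqrt{\mathbb P(D>n)}\longrightarrow0 .\tag{C.1}$$

So $q$ is a probability on the subsets of $\Pi$. Drawing $\Pi$ and then $\omega\sim q$ gives the law $\lim_nP^n_B=P_B$.

*Sampling from $q$.* A fresh copy of $D$ exceeds the maximum of $m$ independent copies with probability at most $1/(m+1)$. By (C.1) and Jensen's inequality, $|\alpha_r-q(\omega)|\le\varepsilon_r$. Also $\alpha_0\ge\eta$. It follows that

$$b_0\in[3\eta/4,1],\qquad b_r\in[\varepsilon_r,7\varepsilon_r]\quad(r\ge1),\qquad\sum_{r\ge0}b_r=q(\omega).$$

Hence $2^{r-1}b_r\in[\eta/32,1/2]$. This number is a known affine function of $\alpha_0$ if $r=0$, and of $(\alpha_r+1-\alpha_{r-1})/2$ if $r\ge1$. We can toss coins with these two means.

For every continuous $f:[0,1]\to(0,1)$, Keane and O'Brien [13] produce an $f(p)$-coin from almost surely finitely many $p$-coins, with $p$ unknown. Applying this to our affine function, clipped to $[\eta/32,1/2]$, implements Step 3.

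A proposed $\omega$ is then accepted with probability $\sum_r2^{-r-1}2^{r-1}b_r=q(\omega)/4$. So the loop ends almost surely, and its output has law $q$. ∎

## Appendix D. Proof of Proposition 4

We sample from the same law $q$. Put $\Delta=M(1-\lambda_\emptyset)/2$ and $\mu=\nu+\Delta$. With $z=2\sqrt{\nu A}$, the assumption reads $\Delta A\le(1+z)/4$. Therefore

$$\frac{\Delta^2A}\mu=\frac{(\Delta A)^2}{z^2/4+\Delta A}\le\frac{(1+z)^2}{4(1+z+z^2)}\le\frac13 .$$

Set $\rho=\sqrt{e/3}<1$ and $f_j^v=2\phi_j^v/M-1\in[-1,1]$. Then $\phi_j(t)-\mu=\Delta\,\mathbb E_Vf_j^V(t)$, where $V$ is the answer to a request to $j$.

Fix $\Pi$ and $\omega$. The points in $B$ are known under $P^\omega$, so we remove $B$ from all regions. Let $Q$ be the Poisson law with rate $\mu$ on every neuron. For a bounded region $W$ and a bounded function $F$ of $N_W$, put

$$|F|_W=\|F\|_{L^2(Q)}\,e^{l(W)/2A}.$$

Under $P^\omega$, the intensity $\hat\phi$ of $N_W$ for its own history lies in $[\mu-\Delta,\mu+\Delta]$. By the likelihood formula [17, Chapter VI], $P_W^\omega$ has density $\prod(\hat\phi/\mu)\exp(-\int_W(\hat\phi-\mu))$ with respect to $Q_W$, the product being over the points. Its square is the density for the intensity $\hat\phi^2/\mu$, multiplied by $\exp\int_W(\hat\phi-\mu)^2/\mu\le e^{l(W)/A}$. Hence $|\mathbb E^\omega F|\le|F|_W$.

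*One step of the expansion.* For $x=(j,t)\in W$, let
$$H_x=\mathbb E_Q\big[F(N+\delta_x)-F(N)\mid N_{W_{<t}}\big].$$
The Clark–Ocone formula [18] states that, $Q$-almost surely,
$$F=\mathbb E_QF+\int_WH_x\,(N(dx)-\mu\,dx).$$
In particular $\mu\int_W\|H_x\|^2_{L^2(Q)}dx\le\|F\|_{L^2(Q)}^2$. The formula also holds under $P^\omega$, by absolute continuity. Taking expectations gives

$$\mathbb E^\omega F=\mathbb E_QF+\Delta\int_W\mathbb E_V\mathbb E^\omega\big[H_xf_j^V(t)\big]dx.\tag{D.1}$$

On the region $W_{<t}\cup V_t$, the function $H_xf_j^V(t)$ has norm at most
$$w_x:=\|H_x\|_{L^2(Q)}\,e^{(l(W_{<t})+A)/2A}.$$
Since $\int_We^{l(W_{<t})/A}dx\le Ae^{l(W)/A}$, the Cauchy–Schwarz inequality yields

$$\Delta\int_Ww_x\,dx\le\sqrt{e\Delta^2A/\mu}\;|F|_W\le\rho\,|F|_W .$$

*An unbiased estimator.* Given $(F,W)$ with $|F|_W\le1$, do one of three things.

- With probability $1-\rho$, return $\mathbb E_QF$.
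- With sub-probability density $\Delta w_x\,dx$, pick $x=(j,t)$, make a request to $j$, and restart from $(H_xf_j^V(t)/w_x,\ W_{<t}\cup V_t)$.
- With the remaining probability, return 0.

The output $Y$ lies in $[-1,1]$ and costs at most $\rho/(1-\rho)<20$ requests on average. By (D.1), $\mathbb EY$ and $(1-\rho)\mathbb E^\omega F$ satisfy the same recursion. Both are bounded and the kernel has mass at most $\rho$, so they are equal.

*Sampling from $q$.* Draw the $V^s$ and start from $(e^{-k/2}F_\omega,U)$. This is allowed because $l(U)\le kA$. We get $\mathbb EY=\beta q(\omega)$, where $\beta=(1-\rho)e^{-k/2}$, with at most $k+20$ requests on average. A coin tossed with probability $(1-Y)/2$ has a mean $p$ satisfying $2p=1-\beta q(\omega)\le1-\beta\eta$.

When $2p\le1-\varepsilon$ with $\varepsilon$ known, Huber's factory [14, Theorem 1] makes a $2p$-coin from at most $19/\varepsilon$ $p$-coins on average. Its complement is here a $\beta q(\omega)$-coin. Rejection from a uniform $\omega$ then takes $2^k/\beta$ trials on average. By Wald's identity, the expected number of requests given $\Pi$ is at most

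$$\frac{19(k+20)2^k}{\beta^2\eta}=\frac{19(k+20)}{(1-\rho)^2}\Big(\frac{4eM}\nu\Big)^k .$$

Averaging over $k$, which is Poisson with mean $2M(t_1-t_0)$, ends the proof. ∎

## Appendix E. Proof of Proposition 5

A *family* is a sequence of nondecreasing functions $g_n:\mathbb N\to[0,1]$, only finitely many of which are nonzero.

**Lemma 1.** *Suppose that for some family and some $0\le p_-<p_+$, we have $\Phi(p_+)>p_+$, and either $\Phi(p_-)<p_-$ or $p_-=\Phi(0)=0$. Then the profile is bistable. This applies in particular if $\Phi(p)=p$ and $\Phi'(p)>1$ for some $p>0$.*

*Proof.* Define the *high cut* and the *low cut* of the tree network at depth $d$ as follows. For every neuron of depth at least $d$, replace the rules of all non-empty neighborhoods by $M$, respectively by 0. A cut network has the same profile. It has a unique solution, built level by level by thinning independent Poisson measures. This solution is stationary, and disjoint subtrees are independent.

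Let $p_h\le M$ be the firing rate $h$ levels above the cut. The number $\xi$ of spikes of such a neuron in a window of length $l_n/K$ has mean $m=p_hl_n/K$. It is dominated by $X_b$, where $b=Ml_n/K$, so $\mathbb E\,\xi(\xi-1)\le b^2$. Hence
$$\mathbb P(\xi\ge2)\le b^2/2,\qquad\mathbb P(\xi=1)\in[m-b^2,m].$$
The same bounds hold for $X_m$, so $d_{TV}(\xi,X_m)\le2b^2$. Summing over $K$ independent children gives

$$|p_{h+1}-\Phi(p_h)|\le\frac{2M^2}K\sum_{n:g_n\ne0}a_nl_n^2 .$$

Choose $K$ so that this error is below $\Phi(p_+)-p_+$ and, in the first case, below $p_--\Phi(p_-)$. The map $\Phi$ is nondecreasing. In the high cut, $p_0=\nu+\sum_na_n\ge\Phi(p_+)>p_+$, so $p_h\ge p_+$ for all $h$ by induction. In the low cut, $p_0=\nu\le\Phi(p_-)$, and in the first case $p_h\le p_-$ for all $h$ likewise. In the second case the low cut is silent.

Now use the same Poisson measures for all cuts. As the rules are nondecreasing, the high cuts decrease with $d$ and the low cuts increase. On each bounded region, both sequences are eventually constant. Each intensity depends on a bounded region only, so both limits satisfy the thinning equations of the uncut network. They are stationary solutions. By dominated convergence, their rates at the root are at least $p_+$ and at most $p_-$. ∎

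**Lemma 2.** *For every $u>0$ there is a nondecreasing $g:\mathbb N\to[0,1]$ such that $G(x)=\mathbb Eg(X_x)$ satisfies*
$$G'(u)=\frac1{4\sqrt{1+u}},\qquad G(u)\le uG'(u)\Big(1-\frac u{3(1+u)}\Big).$$

*Proof.* As $g$ can be scaled down, it is enough to obtain "$\ge$" in the first relation. Recall that
$$G'(u)=\mathbb E[g(X_u+1)-g(X_u)],\qquad uG'(u)=\operatorname{Cov}(g(X_u),X_u).$$

If $u\le1$, take $g(0)=0$, $g(1)=(1-u)/4$ and $g=1$ elsewhere. Then $G'(u)=e^{-u}(1+u)^2/4\ge1/4$. Using $e^u-1-u\le u^2/2+u^3/4$, we get

$$e^u\big(uG'(u)-G(u)\big)=\frac{(3+u)u^2}4-(e^u-1-u)\ge\frac{u^2}4 .$$

So $1-G/(uG')\ge u/(1+u)^2\ge u/(2+2u)$, which is enough.

If $u>1$, let $k=\lceil u\rceil$ and $j=k-1\ge1$, and take $g=\mathbf 1_{\{\cdot>k\}}$. The function $G'(x)=\mathbb P(X_x=k)$ increases on $[j,k]$. With $j!\le e\,j^{j+1/2}e^{-j}$, this gives

$$\sqrt{1+u}\;G'(u)\ge\sqrt{j+1}\,\frac{e^{-j}j^{j+1}}{(j+1)!}\ge\frac1e\sqrt{\frac j{j+1}}>\frac14 .$$

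Comparing the masses at $k+1$ and $k+2$ shows that $\mathbb P(X_u\ge k+2\mid X_u>k)\ge u/(k+2+u)$. Therefore

$$\frac{uG'(u)}{G(u)}=\mathbb E(X_u\mid X_u>k)-u\ge1+(k-u)+\frac u{k+2+u}\ge1+\frac u{2u+2}.$$

Hence $G/(uG')\le1-u/(3u+2)$, which is again enough. ∎

**Proof of (i).** The case $\nu=0$ is covered by (ii), so let $\nu>0$. Put

$$S(p)=\sum_n\frac{a_nl_n}{4\sqrt{1+pl_n}} .$$

Since $\sqrt{1+4x}\le1+2\sqrt x$, we have $S(4\nu)\ge\kappa/4\ge3/2>e^{3/8}$. Keep finitely many indices in $S$, enough to preserve $S(4\nu)>e^{3/8}$, and set $g_n=0$ for the others. Now $S$ is smooth and decreases to 0.

For any $p>0$, Lemma 2 with $u=pl_n$ provides a family, depending on $p$, for which

$$\Phi'(p)=S(p),\qquad\Phi(p)\le\nu+pS(p)+\tfrac23p^2S'(p).\tag{E.1}$$

There exists $p_*>4\nu$ such that

$$S(p_*)>1\qquad\text{and}\qquad-\frac{S'(p_*)}{S(p_*)}>\frac{3\nu}{2p_*^2}.$$

Otherwise, integrating from $4\nu$ to the point where $S=1$ would give $\log S(4\nu)\le3/8$. Multiply the family (E.1) at $p_*$ by a factor slightly larger than $1/S(p_*)$. The resulting family has $\Phi'(p_*)>1$ and $\Phi(p_*)<p_*$.

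Suppose that no family has a fixed point in $[\nu,p_*]$ with $\Phi'>1$. Let $O_\pm$ be the set of $p\in[\nu,p_*]$ at which some family satisfies $\Phi'(p)>1$ and $\pm(\Phi(p)-p)>0$. Both sets are relatively open, and they have three further properties.

- They cover the interval, by (E.1), since $S>1$ there.
- They are disjoint. Otherwise a convex combination of two families would have a fixed point with $\Phi'>1$.
- Neither is empty. Indeed $p_*\in O_-$, and $\nu\notin O_-$ because $\Phi\ge\nu$.

This contradicts the connectedness of the interval. So such a fixed point exists, and Lemma 1 applies.

**Proof of (ii).** If $\nu=0$, take $g_n=\mathbf 1_{\{\cdot\ge1\}}$ on a finite set of indices with $\sum a_nl_n>1$. Then $\Phi(0)=0$ and $\Phi'(0)>1$, so Lemma 1 applies.

For the second claim, let $\varepsilon<1$ and $M=2$. Take $(a_1,l_1)=(1,1-\varepsilon/4)$ and $(a_2,l_2)=(\varepsilon/L,L)$, so that $\zeta<1+\varepsilon$. With $g_1=\mathbf 1_{\{\cdot\ge1\}}$ and $g_2=\mathbf 1_{\{\cdot\ge2\}}$,

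$$L\big(\Phi(1/L)-\nu\big)\xrightarrow[L\to\infty]{}1-\frac\varepsilon4+\varepsilon\Big(1-\frac2e\Big)>1 .$$

Fix a large $L$ and set $p_+=1/L$. Since $\Phi'(0)<1$, some $p_-\in(0,p_+)$ satisfies $\Phi(p_-)-\nu<p_-$. The function $\Phi-\nu$ does not depend on $\nu$, so Lemma 1 applies for all small $\nu>0$.

**Proof of (iii).** Here $a_1=\kappa_0(1+2\sqrt{\nu A})/A$ tends to 0, so the profile is well defined for large $A$. Let $\bar p=\nu+a_1/2$ and $g_1=\mathbf 1_{\{\cdot>\bar pA\}}$. At $p=\bar p+y\sqrt{\nu/A}$, the central limit theorem gives

$$\sqrt{A/\nu}\,\big(\Phi(p)-p\big)\xrightarrow[A\to\infty]{}2\kappa_0\big(\Psi(y)-\tfrac12\big)-y,$$

where $\Psi$ is the standard normal distribution function. The limit is odd in $y$, and its derivative at 0 is $\kappa_0\sqrt{2/\pi}-1>0$. For a small fixed $y>0$ and all large $A$, Lemma 1 applies with $p_\pm=\bar p\pm y\sqrt{\nu/A}$.

**Proof of (iv).** Take a tree network with nondecreasing rules and two stationary solutions whose rates at the root differ. Represent each solution as a thinning of Poisson measures. By monotonicity, it lies between the low and the high cut at every depth $d$. So the root rates of the two cuts differ by at least a positive constant, independent of $d$.

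Suppose an algorithm simulates the root exactly in all cut networks, with at most $c$ requests on average. Run it with the same randomness on the uncut network and on both cuts. The three runs agree until a neuron of depth at least $d$ is requested. Letting $d\to\infty$, Markov's inequality shows that the uncut run makes more than $b$ requests with probability at most $c/b$. It therefore makes finitely many requests almost surely.

It follows that the runs on the two cuts give the same output with probability tending to 1 as $d\to\infty$. The numbers of output spikes are dominated by a fixed Poisson law, so the difference of their means tends to 0. This contradicts the gap between the rates. ∎
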